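# Uniform Convergence Bounds from a Single Sample Split

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical maximum discrepancy (EMD) measures the complexity of a function family by comparing two halves of one sample. It fluctuates as much as the deviation it is meant to bound, and existing confidence intervals pay for both fluctuations. We ask whether the second payment is necessary, and show that it is not. Once the EMD is averaged with its mirror image, every bounded family obeys a finite-sample uniform bound with variance term $\sigma\sqrt{2\ln(1/\delta)/m}$, exactly as in Bernstein's inequality for one function. Earlier general bounds reach this constant only with an expected complexity or a growing number of random sign vectors. Our leading constants and the order of the remainder are optimal. The proof couples two copies of a tilted sample in opposite orders.

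## 1 Introduction

To select a codec from data, one needs confidence intervals that hold for all candidates at once. Sanford, Cousins and Upfal (2018) build such intervals from the EMD, which is cheap to compute and adapts to correlations among codecs. They also find a serious drawback. Their finite-sample confidence term is three times Hoeffding's, so they conclude that a union bound is tighter for families of up to $(2/\delta)^8$ codecs.

The factor 3 has a simple origin. One unit pays for the fluctuation of the supremum deviation, and two pay for that of the doubled EMD. In their appendix, the authors suggest that correlation between these quantities might allow a saving. For a fixed finite family, however, the two are asymptotically independent. We therefore ask: *how much must a confidence interval widen because its complexity term was read from a single split?*

To leading order, it need not widen at all, provided that the split is used in both directions. The resulting statistic is still noisy. But the upper tail of the deviation and the lower tail of the statistic cannot both be heavy, much as a symmetric convex body and its polar cannot both have large volume.

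Our contributions are the following.

1. We prove a finite-sample, single-split bound with Bernstein's variance term, with no assumption on the size or entropy of the family.
2. We show that its leading constants and the order of its remainder are optimal, and that the ordinary EMD cannot achieve them.
3. We deduce an asymptotic bound for finite families of unbounded functions, in which both coefficients equal one.
4. We apply the finite-sample bound to global and progressive sampling.

## 2 Background

We first fix notation, and then review the closest bounds and the ideas that our proof borrows.

### 2.1 The Supremum Deviation and the Empirical Maximum Discrepancy

Throughout, $\mathcal H$ is a countable family of measurable real functions on $\mathcal X$, $m$ is even, and $x_1,\dots,x_m$ are i.i.d. with law $P$. Write $Ph$ and $\sigma_h^2$ for the mean and variance of $h$, and set

$$\Delta_h\doteq Ph-\frac1m\sum_{i=1}^m h(x_i),\qquad Z\doteq\sup_{h\in\mathcal H}\Delta_h,\qquad \sigma\doteq\sup_{h\in\mathcal H}\sigma_h .$$

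We call $Z$ the *supremum deviation*. Let $\hat\sigma^2$ be the supremum over $\mathcal H$ of the unbiased sample variance.

**Definition 2.1 (EMD and Symmetrized EMD).** With $d_h\doteq\frac1m\sum_{i=1}^m(-1)^ih(x_i)$, let

$$D\doteq\sup_{h\in\mathcal H}d_h,\qquad \bar D\doteq\frac12\Big(\sup_{h\in\mathcal H}d_h-\inf_{h\in\mathcal H}d_h\Big).$$

Thus $\bar D$ averages the EMD over the two ways of ordering the same two halves. It has the same expectation as $D$, and it vanishes when $\mathcal H$ is a single function.

For $[0,1]$-valued families, the bound of Bartlett, Boucheron and Lugosi (2002) states that with probability at least $1-\delta$,

$$Z\le 2D+3\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{1}$$

### 2.2 On Estimated Complexities

If $\mathbb EZ$ is known, Bousquet's (2002) inequality gives Bernstein's variance term. Bartlett, Bousquet and Mendelson (2005, Theorem 2.1) retain that term in a data-dependent bound. For $[0,1]$-valued families and $\eta\in(0,1]$, with probability at least $1-\delta$,

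$$Z\le 2(1+\eta)\hat R+\sigma\sqrt{\frac{2\ln(2/\delta)}m}+O\Big(\frac{\ln(2/\delta)}{\eta m}\Big). \tag{2}$$

Here $\hat R$ is the empirical Rademacher complexity, an average of suprema over all $2^m$ sign vectors.

In practice one uses a single sign vector (Koltchinskii, 2001) or a few. Cousins and Riondato (2020) and Pellegrina (2020) give variance-sensitive bounds for this setting. They control the Monte Carlo error separately and add it to the bound. With $k$ sign vectors, the coefficient of the variance term then exceeds one by an amount of order $k^{-1/2}$. With one vector, it is at least 3. Arlot, Blanchard and Roquain (2010) and Maillard and Saumard (2026) prove related concentration bounds for more general resampling schemes.

### 2.3 Transport Inequalities

We use Marton's (1996) method of proving concentration by coupling. In Gaussian space, Fathi (2018) showed that the transport-entropy inequality between two measures improves by a factor of two when one of them is centered. His result is dual to the functional Blaschke–Santaló inequality (Artstein-Avidan, Klartag and Milman, 2004). Courtade, Fathi and Mikulincer (2024) reproved it by running one Brownian motion forward and backward in time.

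We borrow that time reversal. The additional work is to carry it out for an arbitrary distribution, for two statistics of the same sample, and at a cost governed by the variances $\sigma_h^2$.

## 3 A Variance-Sensitive Uniform Convergence Theorem for One Split

The proofs for this section are in Appendix A. Put $c(\lambda)\doteq(2+e^{6\lambda})/3$.

**Theorem 3.1 (Single-Split Uniform Convergence Bounds).** Suppose that every $h\in\mathcal H$ takes values in $[0,1]$.

1. For every $\lambda>0$,
$$\mathbb E\exp\Big(m\lambda\sup_{h\in\mathcal H}\Big[e^{-12\lambda}\Delta_h-2\bar D-\tfrac12c(\lambda)\lambda\sigma_h^2\Big]\Big)\le1 .$$
2. For every $\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$Z\le(1+\eta)\,2\bar D+\sigma\sqrt{\frac{2\ln(1/\delta)}m}+\Big(\frac{12}\eta+46\Big)\frac{\ln(1/\delta)}m .$$
3. If the process $(h(x_1)-Ph)_{h\in\mathcal H}$ has a symmetric law, both statements hold with $\bar D$ in place of $2\bar D$.

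Part 2 has the form of (2), with two suprema in place of $2^m$. Since $\sigma\le\frac12$, its variance term is at most $\sqrt{\ln(1/\delta)/(2m)}$, so the 3 in (1) becomes 1.

To state the converse, call a triple of nonnegative numbers $(A,B,C)$ *valid* if

$$\mathbb P\Big(Z>A\bar D+B\sigma\sqrt{\tfrac{2\ln(1/\delta)}m}+C\,\tfrac{\ln(1/\delta)}m\Big)\le\delta$$

for every finite $[0,1]$-valued family and all $P$, $m$ and $\delta$.

**Theorem 3.2 (Lower Bounds).**

1. Every valid triple has $A\ge2$ and $B\ge1$.
2. For each $B<\sqrt2$, there is $\gamma>0$ such that every valid triple $(A,B,C)$ satisfies $(A-2)(1+C)\ge\gamma$.
3. If $D$ replaces $\bar D$ in the definition, validity requires $A\ge 2$ and $B\ge\sqrt{1+A^2}\ge\sqrt5$.

By part 2, we cannot take $\eta=0$ in Theorem 3.1, and the remainder must grow like $1/\eta$. By part 3, it is essential to use the split in both directions.

For a fixed finite family, the central limit theorem supplies the symmetry needed to remove the factor 2.

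**Theorem 3.3 (Asymptotic Single-Split Bound).** Suppose that $\mathcal H$ is finite and $0<\sigma<\infty$. Then

$$\limsup_{m\to\infty}\ \mathbb P\Big(Z>\bar D+\hat\sigma\sqrt{\tfrac{2\ln(1/\delta)}m}\Big)\le\delta .$$

Neither coefficient can be reduced uniformly over $\mathcal H$ and $\delta$.

Under the same assumptions, the bound of Sanford et al. is $\sqrt2D+(2+\sqrt2)\hat\sigma\sqrt{2\ln(2/\delta)/m}$ in our notation.

Theorem 3.3 rests on the Gaussian limit of Theorem 3.1. If $G$ and $G'$ are independent copies of a centered Gaussian vector with variances $\sigma_h^2$, then for $\lambda>0$,

$$\mathbb E\,e^{\max_h(\lambda G_h-\lambda^2\sigma_h^2/2)}\cdot\mathbb E\,e^{-\frac\lambda2(\max_hG'_h-\min_hG'_h)}\le1. \tag{3}$$

This limiting case also follows from Fathi's inequality, and it explains the geometry. Index the vector by a symmetric convex body $K\subset\mathbb R^d$ and let $\lambda\to\infty$. Then (3) becomes $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\le(2\pi)^d/d!$, which is the Blaschke–Santaló inequality up to a factor of order $\sqrt d$.

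## 4 Codec Selection Guarantees

In this section, $\mathcal H$ is finite, and $h(x)\in[0,1]$ is the value of one criterion for codec $h$ on input $x$.

### 4.1 Global Sampling

**Theorem 4.1 (Empirical Confidence Intervals).** For $\eta\in(0,1]$, with probability at least $1-\delta$,

$$\max_{h}|\Delta_h|\le2(1+\eta)\bar D+\hat\sigma\sqrt{\frac{2\ln(3/\delta)}m}+\Big(\frac{12}\eta+49\Big)\frac{\ln(3/\delta)}m .$$

*Proof.* Apply Theorem 3.1 at level $\delta/3$ to $\mathcal H$ and to $\{1-h:h\in\mathcal H\}$. These families have the same $\bar D$ and $\sigma$.

Maurer and Pontil (2009, Theorem 10) show that, with probability at least $1-\delta/3$, the standard deviation of one $[0,1]$-valued function exceeds its sample standard deviation by at most $\sqrt{2\ln(3/\delta)/(m-1)}$. Apply this to a function of largest variance, and use $2/\sqrt{m(m-1)}\le3/m$. ∎

After a union bound over criteria, these intervals may replace those of the Global Sampling algorithm of Sanford et al. The threshold $(2/\delta)^8$ then disappears. For large $m$, even two sufficiently similar codecs typically receive narrower intervals than the Hoeffding union bound provides.

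### 4.2 Progressive Sampling with Pruning

The pruning algorithm of Sanford et al. treats each batch separately and takes a union bound over iterations. The exponential form of Theorem 3.1 lets us pool the batches instead.

**Theorem 4.2 (Pooled Batches).** Suppose that batch $i$ consists of $m_i$ fresh samples, with $m_i$ even. Let the nonempty family $\mathcal H_i\subseteq\mathcal H_{i-1}$ and the parameter $\lambda_i>0$ be chosen from earlier batches. Compute $\Delta_{h,i}$ and $\bar D_i$ from batch $i$ and $\mathcal H_i$. With probability at least $1-\delta$, for all $k$ and all $h\in\mathcal H_k$,

$$\sum_{i\le k}m_i\lambda_i\Big(e^{-12\lambda_i}\Delta_{h,i}-2\bar D_i-\tfrac12c(\lambda_i)\lambda_i\sigma_h^2\Big)\le\ln\frac1\delta .$$

*Proof.* The running product of the exponentials in Theorem 3.1(1) is a nonnegative supermartingale starting at 1. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. Each $h\in\mathcal H_k$ is a candidate in each of the first $k$ suprema. ∎

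## 5 Discussion and Open Questions

One split, used in both directions, gives the same variance term as the exact Rademacher average. Further splits can still stabilize the width of the interval. By Jensen's inequality, Theorem 3.1 remains true when $\bar D$ is averaged over any collection of balanced splits chosen independently of the data.

The numbers 12 and 46 are not optimized, and they matter unless $m\sigma^2$ is large compared with $\ln(1/\delta)$. Reducing them is the main practical question.

The examples that force $A>2$ have small variance. They leave open whether $2\bar D+\sqrt{\ln(1/\delta)/(2m)}+O(\ln(1/\delta)/m)$ is a valid bound. It would also be useful to replace boundedness in Theorem 3.1 by a moment condition.

## A Proofs

### A.1 Notation and a Clipping Lemma

It suffices to prove the exponential inequality for finite $\mathcal H$, by bounded convergence along increasing finite subfamilies.

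We may also assume that $\mathcal X$ is finite and that $P$ has full support. Indeed, all quantities are unchanged when a constant is added to any $h$. Identify $x$ with the vector $(h(x)-Ph)_h$, round each coordinate toward zero on a grid, and let the mesh tend to zero. Rounding keeps each function in an interval of length one, and it preserves symmetry when symmetry is present.

Group the sample into $n=m/2$ pairs $\omega_j=(x_{2j-1},x_{2j})$, each with law $\pi\doteq P\otimes P$. The *swap* exchanges the two entries of a pair. For $\omega=(x,x')$, define the signed measures

$$S(\omega)\doteq2P-\delta_x-\delta_{x'},\qquad T(\omega)\doteq\delta_{x'}-\delta_x .$$

Then $m\Delta_h=\sum_j\langle S(\omega_j),h\rangle$ and $md_h=\sum_j\langle T(\omega_j),h\rangle$. For a law $q$ on pairs, let $S(q)$ and $T(q)$ be the averages under $q$. In particular, $S(\pi)=T(\pi)=0$.

Give signed measures the Hilbert norm $\|\mu\|^2\doteq\sum_x\mu(x)^2/P(x)$. If $\mu$ has total mass zero, Cauchy–Schwarz gives

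$$|\langle\mu,h\rangle|\le\|\mu\|\,\sigma_h. \tag{4}$$

Fix $\lambda>0$, and put $\rho\doteq e^{-6\lambda}$ and $c\doteq c(\lambda)$. The following lemma clips a likelihood ratio, in the manner of Huber (1965).

**Lemma A.1.** There is a map $q\mapsto\tilde q$ on laws of pairs, commuting with the swap, such that $\rho\pi\le\tilde q\le\pi/\rho$ and

$$\mathrm{KL}(q\|\pi)\ge6\lambda\,d_{\rm TV}(q,\tilde q)+\frac{\|S(\tilde q)\|^2+\|T(\tilde q)\|^2}{4c}.$$

*Proof.* Let $f=q/\pi$ and $\tilde f=\min(\max(f,l),l/\rho)$. We have $\tilde f\le1$ when $l=\rho$, and $\tilde f\ge1$ when $l=1$. Choose the least $l\in[\rho,1]$ for which $\tilde q\doteq\tilde f\pi$ has mass one. This choice commutes with the swap and gives $\rho\le\tilde f\le1/\rho$.

Let $\phi(y)=y\ln y-y+1$. By convexity, $\phi(f)\ge\phi(\tilde f)+(f-\tilde f)\ln\tilde f$. We have $\tilde f=l/\rho$ wherever $f>\tilde f$, and $\tilde f=l$ wherever $f<\tilde f$. Hence the last term integrates to $6\lambda\,d_{\rm TV}(q,\tilde q)$.

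The standard inequality $\phi(y)\ge3(y-1)^2/(2y+4)$ gives $\phi(\tilde f)\ge(\tilde f-1)^2/(2c)$. Let the marginals of $\tilde q$ be $P+\alpha$ and $P+\alpha'$. Project $\tilde f-1$ onto the centered functions of each coordinate, which form orthogonal subspaces of $L^2(\pi)$. This gives

$$\int(\tilde f-1)^2d\pi\ge\|\alpha\|^2+\|\alpha'\|^2=\tfrac12\big(\|S(\tilde q)\|^2+\|T(\tilde q)\|^2\big),$$

since $S(\tilde q)=-\alpha-\alpha'$ and $T(\tilde q)=\alpha'-\alpha$. ∎

Below, the *maximal coupling* of $q$ and $\tilde q$ is the one that puts their common mass on the diagonal and couples the remainders independently. It also commutes with the swap.

### A.2 Proof of Theorem 3.1(1)

Let $W$ be the exponent in the theorem, and let $Q$ have density proportional to $e^W$ with respect to $\pi^n$. Then $\ln\mathbb Ee^W=\mathbb E_QW-\mathrm{KL}(Q\|\pi^n)$, so we must show that

$$\mathbb E_QW\le\mathrm{KL}(Q\|\pi^n).$$

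The law $Q$ has full support and is invariant under reversing the order of the pairs. Because $W$ uses $\bar D$, it is also invariant under swapping all pairs simultaneously. In particular, $\mathbb E_QD=\mathbb E_Q\bar D$.

We couple two copies $\omega,\omega'$ of $Q$ in three stages. Every draw uses fresh randomness.

**Stage 1: a forward pass.** Draw $\omega\sim Q$, and let $h=h_\omega$ attain the supremum in $W(\omega)$. Let $q_j$ be the conditional law of $\omega_j$ given $\omega_{<j}$. Given $\omega_j$, draw $\tilde\omega_j$ from the maximal coupling of $q_j$ and $\tilde q_j$. Set $\xi_j=\tilde\omega_j$ with probability $\rho$, and otherwise draw $\xi_j$ from $(\pi-\rho\tilde q_j)/(1-\rho)$. Then

$$\mathbb E[S(\xi_j)\mid\omega,\tilde\omega]=\rho\big(S(\tilde\omega_j)-S(\tilde q_j)\big). \tag{5}$$

Given $(\omega_{<j},\xi_{<j})$, the pair $\omega_j$ has law $q_j$, so $\xi_j$ has law $\pi$. Consequently, for every $j$, the pairs $\xi_j,\dots,\xi_n$ are i.i.d. and independent of $\omega_{<j}$.

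**Stage 2: from a deviation to a discrepancy.** Let $v_j$ be one of the two entries of $\xi_j$, chosen uniformly, and let $v_j^*$ be the other. Draw $u_j\sim P$ and set $\zeta_j=(v_j,u_j)$. The sequences $v$, $v^*$ and $u$ are independent, each with law $P^n$. Moreover,

$$\mathbb E[T(\zeta_j)\mid\text{Stage 1}]=\tfrac12S(\xi_j). \tag{6}$$

**Stage 3: a backward pass.** For $j=n,\dots,1$, let $r_j$ be the conditional law under $Q$ of the $j$th pair, given that the later pairs equal $\omega'_{>j}$. Set $\tilde\omega'_j=\zeta_j$ with probability $\rho$, and otherwise draw it from $(\tilde r_j-\rho\pi)/(1-\rho)$. Given $\tilde\omega'_j$, draw $\omega'_j$ from the maximal coupling of $\tilde r_j$ and $r_j$.

The pair $\zeta_j$ is independent of $\omega'_{>j}$. Thus, given $\omega'_{>j}$, the pairs $\tilde\omega'_j$ and $\omega'_j$ have laws $\tilde r_j$ and $r_j$, and so $\omega'\sim Q$. Also,

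$$\mathbb E[T(\tilde\omega'_j)\mid\text{Stages 1 and 2},\ \omega'_{>j}]=\rho T(\zeta_j)+T(\tilde r_j). \tag{7}$$

Put $\Gamma_j\doteq\mathbb E[T(\tilde r_j)\mid\text{Stage 1}]$. Since $h$ depends only on $\omega$, equations (5)–(7) give

$$\rho^2\,\mathbb E\langle S(\tilde\omega_j),h\rangle-2\,\mathbb E\langle T(\tilde\omega'_j),h\rangle=\mathbb E\big\langle\rho^2S(\tilde q_j)-2\Gamma_j,\ h\big\rangle. \tag{8}$$

**Removing the factor 2.** Given the first two stages, the law of $\omega'_{>j}$ depends only on $\zeta_{>j}$. We may therefore write

$$\mathbb E[T(\tilde r_j)\mid\text{Stages 1 and 2}]=F(v,u),$$

where $F$ depends only on coordinates after $j$.

Every operation in Stage 3 commutes with the simultaneous swap, while $T$ changes sign under it. Hence $F(u,v)=-F(v,u)$. Let $g(v)=\mathbb E[F\mid v]$. Then $\mathbb Eg(v)=0$ and $\mathbb E[F\mid u]=-g(u)$. These are projections of $F$ onto orthogonal subspaces, so

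$$2\,\mathbb E\|g(v)\|^2\le\mathbb E\|F\|^2\le\mathbb E\|T(\tilde r_j)\|^2 .$$

Now $\Gamma_j=\mathbb E[g(v)\mid\xi]=\mathbb E[g(v^*)\mid\xi]$. As $g(v)$ and $g(v^*)$ are independent and centered,

$$\mathbb E\|2\Gamma_j\|^2\le\mathbb E\|g(v)+g(v^*)\|^2=2\,\mathbb E\|g(v)\|^2\le\mathbb E\|T(\tilde r_j)\|^2. \tag{9}$$

**Orthogonality.** This is where the opposite orders are needed. The measure $S(\tilde q_j)$ is a function of $\omega_{<j}$, whereas $\Gamma_j$ is a centered function of $\xi_{>j}$. By Stage 1 they are independent, so (9) gives

$$\mathbb E\|\rho^2S(\tilde q_j)-2\Gamma_j\|^2\le\mathbb E\|S(\tilde q_j)\|^2+\mathbb E\|T(\tilde r_j)\|^2. \tag{10}$$

**Paying for both passes at once.** Define

$$\mathcal E\doteq\sum_j\mathbb E\big[\|S(\tilde q_j)\|^2+\|T(\tilde q_j)\|^2\big],\qquad\mathcal T\doteq\sum_j\mathbb E\,d_{\rm TV}(q_j,\tilde q_j).$$

Lemma A.1 and the chain rule for relative entropy give

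$$\frac{\mathcal E}{4c}+6\lambda\mathcal T\le\mathrm{KL}(Q\|\pi^n). \tag{11}$$

By reversal invariance, $r_j$ has the same distribution as $q_{n+1-j}$. Thus the right sides of (10) sum to $\mathcal E$, and

$$\sum_j\mathbb P(\omega_j\ne\tilde\omega_j)=\sum_j\mathbb P(\omega'_j\ne\tilde\omega'_j)=\mathcal T.$$

Changing a pair changes $\langle S,h\rangle$ or $\langle T,h\rangle$ by at most 2. Summing (8) and removing the tildes on its left side therefore costs at most $(2\rho^2+4)\mathcal T\le6\mathcal T$. We also have $\sum_j\langle T(\omega'_j),h\rangle\le mD(\omega')$. Using (4) and $\mathbb E_QD=\mathbb E_Q\bar D$, we obtain

$$m\,\mathbb E_Q\big[\rho^2\Delta_h-2\bar D\big]\le\sum_j\mathbb E\big[\|\rho^2S(\tilde q_j)-2\Gamma_j\|\,\sigma_h\big]+6\mathcal T .$$

Multiply by $\lambda$, and apply $\lambda y\sigma_h\le y^2/(4c)+c\lambda^2\sigma_h^2$ to each of the $m/2$ summands. By (10),

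$$\mathbb E_QW=m\lambda\,\mathbb E_Q\Big[\rho^2\Delta_h-2\bar D-\tfrac12c\lambda\sigma_h^2\Big]\le\frac{\mathcal E}{4c}+6\lambda\mathcal T .$$

Together with (11), this proves part 1. ∎

### A.3 Proof of Theorem 3.1(2) and (3)

**The tail bound.** Let $\tau=\ln(1/\delta)/m$ and $\lambda_0=\ln(1+\eta)/12$. Take $\lambda=\min(\lambda_0,\sqrt{2\tau}/\sigma)$, with $\lambda=\lambda_0$ if $\sigma=0$. Then $e^{12\lambda}\le1+\eta$ and $\lambda\sigma^2/2\le\tau/\lambda$. By part 1 and Markov's inequality, with probability at least $1-\delta$,

$$Z\le e^{12\lambda}\Big(2\bar D+\frac{c\lambda\sigma^2}2+\frac\tau\lambda\Big)\le(1+\eta)2\bar D+\Big(\frac{\lambda\sigma^2}2+\frac\tau\lambda\Big)+\frac{e^{12\lambda}(1+c)-2}{\lambda}\,\tau .$$

The middle term is at most $\sigma\sqrt{2\tau}+\tau/\lambda_0$. Since $\ln(1+\eta)\ge2\eta/(2+\eta)$, we have $1/\lambda_0\le12/\eta+6$.

The numerator of the last term is convex in $\lambda$ and vanishes at zero. The fraction is therefore at most its value at $\lambda=(\ln2)/12$, which is below 40. This proves part 2.

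**The symmetric case.** After the reduction in A.1, there is a $P$-preserving involution $x\mapsto\bar x$ with $h(\bar x)=2Ph-h(x)$ for all $h$. In Stage 2, send $\xi_j=(y,y')$ to $\zeta_j=(y,\bar y')$ instead.

The $\zeta_j$ are again i.i.d. with law $\pi$, and now $\langle T(\zeta_j),h\rangle=\langle S(\xi_j),h\rangle$ for every $h$. Thus (8) holds with both factors 2 replaced by 1. The measure $\Gamma_j=F(\zeta)$ is still a centered function of $\xi_{>j}$, and Jensen's inequality gives $\mathbb E\|\Gamma_j\|^2\le\mathbb E\|T(\tilde r_j)\|^2$ in place of (9). The rest of the argument is unchanged. ∎

### A.4 Proof of Theorem 3.2

**Parts 1 and 3.** Let $P$ be uniform on $m^3$ points, and let $\mathcal H=\{1-\mathbf 1_I:|I|\le m\}$. Taking $I$ to be the sample gives $Z\ge1-m^{-2}$, while $D,\bar D\le\frac12$. Letting $m\to\infty$ forces $A\ge2$ for either statistic.

Next let $\mathcal H$ be one function of positive variance. Then $\bar D=0$. The variables $\sqrt m\,Z$ and $\sqrt m(Z-AD)$ are asymptotically centered normal, with variances $\sigma^2$ and $(1+A^2)\sigma^2$. Letting $m\to\infty$ and then $\delta\to0$ gives $B\ge1$ and $B\ge\sqrt{1+A^2}$, respectively.

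**Part 2.** Suppose that the triples $(A_k,B,C_k)$ are valid and $(A_k-2)(1+C_k)\to0$. We show that $B\ge\sqrt2$.

Since $\bar D\ge0$, we may increase $A_k$ slightly and assume that $A_k>2$. Let $m=m_k$ be the least even integer above $(1+C_k)/(A_k-2)$. Then

$$m\to\infty,\qquad(A_k-2)\sqrt m\to0,\qquad C_k/\sqrt m\to0. \tag{12}$$

Fix $\varepsilon\in(0,1)$ and a positive integer $M$. Let $x=(s,y)$ be uniform on $\{\pm1\}^M\times[m^3]$. For $j\le M$ and $I\subseteq[m^3]$ with $|I|\le m$, define

$$h_{j,I}(s,y)=\begin{cases}(1-s_j)/8,&y\in I,\\ (4-\varepsilon s_j)/8,&y\notin I.\end{cases}$$

Each mean is $\frac12+O(m^{-2})$, and $\sigma\le\varepsilon/8+1/m$.

Let $U_j$ and $V_j$ be the sums of $s_j$ over the odd and the even sample points, divided by $\sqrt{m/2}$. With probability at least $1-1/m$, the sampled labels $y$ are distinct. Placing a label in $I$ always lowers $h_{j,I}$. Hence the optimal $I$ consists of all sampled labels for $Z$, the odd ones for $\sup_h d_h$, and the even ones for $\inf_h d_h$. On this event,

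$$8Z=3+\frac{\max_j(U_j+V_j)}{\sqrt{2m}}+O(m^{-2}),\qquad16\bar D=3+\frac{\max_j(U_j-\varepsilon V_j)+\max_j(V_j-\varepsilon U_j)}{\sqrt{2m}} .$$

Therefore $8\sqrt{2m}\,(Z-2\bar D)$ converges in law to

$$Y=\max_j(U_j+V_j)-\max_j(U_j-\varepsilon V_j)-\max_j(V_j-\varepsilon U_j),$$

where all the $U_j,V_j$ are now independent standard normals. Validity, (12) and $\bar D\le\frac12$ imply

$$\mathbb P\big(Y>2B\varepsilon\sqrt t\big)\le e^{-t}\qquad\text{for all }t>0\text{ and all }M. \tag{13}$$

Let $\kappa=(1-\varepsilon)^2/(1+\varepsilon^2)$. For large $z$, take $M=\lfloor e^{\kappa z^2/2}/4\rfloor$. Let $E_j$ be the event that

- $U_j,V_j\in(z,z+1)$, and
- for every $l\ne j$, both $U_l-\varepsilon V_l$ and $V_l-\varepsilon U_l$ are at most $(1-\varepsilon)z$.

The second condition is independent of the first. By a union bound, it has probability at least $1-2Me^{-\kappa z^2/2}\ge\frac12$.

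On $E_j$, the two differences with index $j$ sum to more than $2(1-\varepsilon)z$, so the events $E_j$ are disjoint. On each of them, $Y\ge2z-2((1-\varepsilon)z+1)=2\varepsilon z-2$. Thus

$$\mathbb P(Y\ge2\varepsilon z-2)\ge\frac M2\cdot\frac{e^{-(z+1)^2}}{2\pi}=e^{-(1-\kappa/2+o(1))z^2}.$$

Compare this with (13) at $t=bz^2$, for any $b>1-\kappa/2$. Letting $z\to\infty$ gives $B\sqrt b\ge1$. Hence $B^2\ge1/(1-\kappa/2)$, which tends to 2 as $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 3.3

We first prove (3) for an arbitrary covariance matrix $\Sigma$. Let $x$ be a uniform sign vector, and consider the coordinate functions $\frac12+b(\Sigma^{1/2}x)_h$, with $b>0$ small enough that they lie in $[0,1]$. Apply Theorem 3.1(3) with parameter $\lambda/(b\sqrt m)$.

For any finite family with finite variances, the vectors $(\sqrt m\,\Delta_h)_h$ and $(\sqrt m\,d_h)_h$ have the same covariance and are uncorrelated. By the central limit theorem, they converge jointly to independent copies of one Gaussian vector. Here the limit is $(bG,bG')$, and Fatou's lemma gives (3).

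Now take $\Sigma$ to be the covariance matrix of $\mathcal H$. By the same limit theorem, $\sqrt m(Z-\bar D)$ converges in law to

$$X=\max_hG_h-\tfrac12\big(\max_hG'_h-\min_hG'_h\big).$$

By (3), $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$. Hence $\mathbb P\big(X\ge\sigma\sqrt{2\ln(1/\delta)}\big)\le\delta$. Since $\hat\sigma\to\sigma$ almost surely, the bound follows from the portmanteau theorem.

A single function, with $\delta\to0$, shows that the coefficient of $\hat\sigma$ cannot be reduced. For $N$ independent functions of variance one, the limits of $\sqrt m\,Z$ and $\sqrt m\,\bar D$ are both $(1+o(1))\sqrt{2\ln N}$ in probability as $N\to\infty$. Thus the coefficient of $\bar D$ cannot be reduced either. ∎
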